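# The Exact Primal and Dual Convergence Rates of Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

For losses resembling the exponential, boosting is known to reach suboptimality $\epsilon$ within $O(1/\epsilon)$ iterations, and a few specific instances are known to be this slow. This paper determines the rate instance by instance, for losses with arbitrarily light or heavy tails.

- Take any instance with binary weak learners which is neither weak learnable nor attainable. Up to constant factors and a constant rescaling of time, the suboptimality, the distance to the dual optimum, and the norm of the weights equal the value, slope, and displacement of the one-dimensional gradient flow of the loss.
- For the exponential and logistic losses, both the primal and the dual rate are therefore $\Theta(1/t)$ on every such instance. A tail $|x|^{-p}$ gives primal rate $\Theta(t^{-p/(p+2)})$, and the losses with rate $O(1/t)$ are characterized.
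- With confidence-rated weak learners the primal upper bound persists, but exact line search on the exponential loss can have rate $\Theta(t^{-p})$ for any $p>1$.

## 1 Introduction

AdaBoost was first analyzed under a weak learning assumption, which makes its empirical risk decay geometrically (Freund and Schapire, 1997). The same speed holds when the risk has a minimizer (Rätsch et al., 2001). The remaining instances, called *mixed* here, are harder: some margins must grow without bound while others must settle at finite values.

Telgarsky (2012) proved the rate $O(1/t)$ on mixed instances for losses $g$ satisfying $g''\le\eta g$ and $g\le\beta g'$, and matched it on one $3\times2$ matrix. This leaves three questions. The two inequalities force an exponential tail, so what happens for other losses? Is the slow matrix exceptional or typical? And how fast do the example weights approach the dual optimum?

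The main result of this paper, Theorem 6.4, answers all three. Let $u$ solve $u'=-g'(u)$ with $u(0)=0$. Replace the two inequalities with the single requirement that $g''$ vanish at $-\infty$. Then on every mixed binary instance,

$$\text{suboptimality}\approx g(u(t)),\qquad \text{dual distance}\approx g'(u(t)),\qquad \text{norm of the weights}\approx|u(t)|,$$

where $\approx$ denotes upper and lower bounds at every iteration, up to constant factors in value and in time. The instance affects only these constants, which may be large and are not optimized here.

### 1.1 Outline

Section 2 fixes the algorithm, losses, and step sizes. Section 3 uses the dual optimum to write the suboptimality as a sum of univariate functions. Section 4 shows that the gradient norm is equivalent to the sum of their slopes.

A single step can raise some of these slopes while lowering others. Section 5 shows that their sum nevertheless never exceeds a constant multiple of any earlier value. Section 6 derives the rates. The appendices treat line searches and the confidence-rated construction.

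### 1.2 Related Work

The closest results are those of Telgarsky (2012), whose framework is used throughout, and of Mukherjee et al. (2013), who obtained $O(1/t)$ for the exponential loss. Both prove tightness in $t$ using an instance of Schapire (2010). Combined with smoothness, these upper bounds give $O(t^{-1/2})$ for the dual distance, whereas its true order is shown here to be $1/t$.

For wider loss families, Collins et al. (2002) proved convergence without a rate, and Bickel et al. (2006) gave a rate of order $1/\sqrt{\ln t}$. Zhang and Yu (2005) and Telgarsky (2013) compare the iterates with predictors of bounded norm. These results do not identify the rate on a given instance.

General tails are better understood for Euclidean gradient descent. On separable data, Nacson et al. (2019) describe the growth of the iterates through a scalar differential equation, and Schliserman and Koren (2022, 2023) prove tight worst-case bounds, including the exponent $p/(p+2)$. On nonseparable data, Ji and Telgarsky (2018) give rates for exponential tails, and Ji et al. (2020) study limiting directions for general losses. A basic tool there is that gradient descent does not move away from points of lower risk. Coordinate descent lacks this property.

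Three techniques below have precedents. The sign pattern argument of Section 4 is the one Stewart (1989) and Todd (1990) used for scaled projections. Bounding a descent method by a one-dimensional process follows Bolte et al. (2017). The invariant region of Section 5 is similar in spirit to the constructions of Craciun (2015).

## 2 Setup

An instance is a matrix $A\in[-1,1]^{m\times n}$, where $-A_{ij}$ is the margin of weak learner $j$ on example $i$. It is *binary* if all entries are $\pm1$. The *hard core* is

$$H:=\{i:\ \psi'_i>0\text{ for some }\psi'\in\mathbb R^m_+\text{ with }A^\top\psi'=0\}.$$

The instance is *weak learnable* if $|H|=0$, *attainable* if $|H|=m$, and *mixed* otherwise.

Let $g_1,\dots,g_m:\mathbb R\to\mathbb R$ be convex, differentiable, and bounded below. Set $f(x):=\sum_i g_i(x_i)$ and $\bar f:=\inf_\lambda f(A\lambda)$. Much of the analysis needs nothing more. The explicit rates concern a common loss $g_i=g$ from the following classes.

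**Definition 2.1.** The class $\mathbb G_0$ consists of the twice continuously differentiable $g$ with $g''>0$ and $g(\xi)\to0$ as $\xi\to-\infty$. The class $\mathbb G_1$ consists of those $g\in\mathbb G_0$ which also have $g''(\xi)\to0$ as $\xi\to-\infty$.

Every $g\in\mathbb G_0$ has $g'>0$ and $g'(-\infty)=0$. Hence $g''$ is integrable at $-\infty$, and $g\in\mathbb G_1$ as soon as $g''$ has any limit there. Telgarsky's class $\mathbb G$ consists of the $g\in\mathbb G_0$ with $g''\le\eta g$ and $g\le\beta g'$ on $\{g\le mg(0)\}$, for some constants $\eta,\beta$. Thus $\mathbb G\subset\mathbb G_1$.

Boosting starts from $\lambda_0=0$. Write

$$x_t:=A\lambda_t,\qquad \phi_t:=\nabla f(x_t),\qquad r_t:=\|A^\top\phi_t\|_\infty,\qquad \Delta_t:=f(x_t)-\bar f .$$

While $r_t>0$, it picks $v_t\in\{\pm\mathbf e_j\}_{j\le n}$ with $\langle\phi_t,Av_t\rangle=-r_t$, and sets $\lambda_{t+1}:=\lambda_t+\alpha_tv_t$ for some $\alpha_t>0$. Each coordinate of $x_t$ then moves by at most $\alpha_t$. Assume $\Delta_0>0$ throughout.

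**Definition 2.2.** The steps are *regular* if there are $a,b>0$ such that, for all $t$,

$$\Delta_t-\Delta_{t+1}\ge a\,r_t^2,\tag{2.1}$$

$$\alpha_t\le b\,r_t.\tag{2.2}$$

Convexity gives $\Delta_t-\Delta_{t+1}\le\alpha_tr_t$. So regular steps have $c:=a/b\le1$ and

$$\Delta_t-\Delta_{t+1}\ge c\,\alpha_tr_t.\tag{2.3}$$

Let $L$ be a common Lipschitz constant for the $g_i'$ on the coordinate projections of $\{f\le f(0)\}$. It is finite for $g\in\mathbb G_1$. With $F(\alpha):=f(x_t+\alpha Av_t)$, three step rules are considered:

- *Exact search* minimizes $F$, when a minimizer exists.
- *Wolfe search*, the rule used by Telgarsky (2012), returns any $\alpha$ with $F(\alpha)\le F(0)-\alpha r_t/3$ and $F'(\alpha)\ge-r_t/2$.
- The *fixed rule* takes $\alpha_t=br_t$ with $0<b\le1/(mL)$.

**Proposition 2.3.** *If $L<\infty$, all three rules satisfy (2.1), and the fixed rule is regular. If $g\in\mathbb G_1$ and every column of $A$ has a nonzero entry in $H$, then exact search is well defined and all three rules are regular. This includes every mixed binary instance.*

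The proof is in Appendix A.

## 3 Dual Problem

The dual problem maximizes $-f^*$ over $\mathrm{Ker}(A^\top)$, where $f^*$ is the Fenchel conjugate. It will be useful to obtain an optimum as a limit of gradients.

**Lemma 3.1.** *There is $\psi\in\mathrm{Ker}(A^\top)$ with $-f^*(\psi)=\bar f$ which is a limit of vectors $\nabla f(A\lambda^k)$ satisfying $f(A\lambda^k)\le f(0)$. The functions*

$$h_i(\xi):=g_i(\xi)-\psi_i\xi+g_i^*(\psi_i)$$

*are convex with infimum $0$, and*

$$f(x)-\bar f=\sum_ih_i(x_i)\qquad\text{for all }x\in\mathrm{Im}(A).\tag{3.1}$$

*Proof.* Let $\lambda^k$ minimize $f(A\lambda)+\|\lambda\|_2^2/(2k)$, and put $\phi^k:=\nabla f(A\lambda^k)$. Then $f(A\lambda^k)\le f(0)$ and $\|\lambda^k\|_2^2=O(k)$, so $A^\top\phi^k=-\lambda^k/k\to0$.

Each $g_i'$ is bounded on any sublevel set of $g_i$, since it is monotone and tends to $0$ at any infinite end of that interval. So a subsequence of $\phi^k$ converges to some $\psi\in\mathrm{Ker}(A^\top)$.

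As $\langle\phi^k,A\lambda^k\rangle\le0$, convexity gives $f(x)\ge\bar f+\langle\phi^k,x\rangle$ for all $x\in\mathbb R^m$. Hence $\inf_x(f(x)-\langle\psi,x\rangle)\ge\bar f$, and restricting to $\mathrm{Im}(A)$ shows equality. This says $\sum_ig_i^*(\psi_i)=-\bar f$, which gives the remaining claims. ∎

Fix this $\psi$, and define the *dual distance*

$$d_t:=\|\phi_t-\psi\|_1=\sum_i|h_i'(x_{t,i})|.$$

**Lemma 3.2.** *Let $g\in\mathbb G_0$. If $i\notin H$, then $h_i=g$. Moreover, there is $\mu>0$ such that for each $i\in H$, the interval $\{h_i\le\Delta_0\}$ is compact, and on it*

$$h_i''\ge\mu,\qquad h_i\le (h_i')^2/(2\mu).$$

*Proof.* The coordinates of $A\lambda^k$ are at most $\xi_{\max}:=g^{-1}(mg(0))$, so $0\le\psi_i\le g'(\xi_{\max})$. By the definition of $H$, $\psi_i=0$ for $i\notin H$, and then $h_i=g$.

For $i\in H$, take $\psi'\ge0$ with $A^\top\psi'=0$ and $\psi'_i>0$. The identity $\langle\psi',A\lambda^k\rangle=0$ bounds $(A\lambda^k)_i$ from below, so $\psi_i>0$. Thus $\psi_i$ is a value of $g'$, and the strictly convex function $h_i$ has a minimizer and compact sublevel sets. Let $\mu$ be the minimum of $g''$ over the stated intervals, or $1$ if $H$ is empty. The last inequality follows from strong convexity. ∎

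## 4 Relabeled Weak Learning Rate

Telgarsky (2012, Appendix F) observed that $\|A^\top\phi\|_\infty/\|\phi-\psi\|_1$ can be arbitrarily small over nonnegative $\phi\notin\mathrm{Ker}(A^\top)$, and worked instead with distances to the feasible set. This degeneracy does not occur at the weightings that boosting can visit.

**Definition 4.1.** Call $w\in\mathbb R^m$ *realizable* if some $\lambda$ has $w_i(A\lambda)_i>0$ whenever $w_i\ne0$. Set

$$\gamma:=\inf\{\|A^\top w\|_\infty/\|w\|_1:\ w\ne0\text{ realizable}\}.$$

In words, $\gamma$ is the smallest weak learning rate among the weak learnable instances obtained from $A$ by deleting examples and flipping labels. It does not depend on the loss.

**Theorem 4.2.** *It holds that $0<\gamma\le1$, and $\gamma d_t\le r_t\le d_t$ for all $t$.*

*Proof.* For each of the finitely many nonzero realizable sign vectors $s$, fix $\lambda^s$ with $s_i(A\lambda^s)_i\ge1$ on the support of $s$. If $w$ has sign vector $s$, then

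$$\|w\|_1\le\langle w,A\lambda^s\rangle\le\|A^\top w\|_\infty\|\lambda^s\|_1 .$$

So $\gamma>0$. Both upper bounds follow from $|A_{ij}|\le1$ and $A^\top\psi=0$.

Since every $g_i'$ is nondecreasing, $w=\phi_t-\nabla f(A\lambda^k)$ is realizable, with witness $\lambda_t-\lambda^k$. Thus $\gamma\|w\|_1\le\|A^\top w\|_\infty$, and the limit in $k$ gives $\gamma d_t\le r_t$. ∎

## 5 Optimization Structure

Assume from now on that the risk never increases. Since $h_i$ is convex with infimum $0$, it is the sum of two monotone convex *pieces*,

$$\xi\mapsto\int_{-\infty}^\xi\max\{h_i',0\}\qquad\text{and}\qquad \xi\mapsto\int_\xi^\infty\max\{-h_i',0\}.$$

List all pieces as $p_1,\dots,p_N$, where $N=2m$. Let $y_k(t)$ and $s_k(t)$ be the value and absolute slope of $p_k$ at its coordinate of $x_t$. Then

$$\Delta_t=\sum_ky_k(t),\qquad d_t=\sum_ks_k(t).$$

For $\sigma>0$, define

$$\omega_k(\sigma):=\sup\{p_k(\xi):\ p_k(\xi)\le\Delta_0,\ |p_k'(\xi)|\le\sigma\}.$$

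**Lemma 5.1.** *Let $\sigma>0$.*

1. *$s_k(t)\le\sigma$ if and only if $y_k(t)\le\omega_k(\sigma)$.*
2. *For any $S\subseteq[N]$, the quantity*
$$W(t):=\sum_{k\in S}y_k(t)+\sum_{k\notin S}\big(y_k(t)-\omega_k(\sigma)\big)_+$$
*satisfies $W(t)-W(t+1)\ge\Delta_t-\Delta_{t+1}-N\sigma\alpha_t$.*

*Proof.* A nonzero piece maps $\{p_k>0\}$ bijectively onto $(0,\infty)$. Its absolute slope is a continuous nondecreasing function of its value, and vanishes as the value tends to $0$. So the values in $[0,\Delta_0]$ having slope at most $\sigma$ are exactly those at most $\omega_k(\sigma)$. This proves the first claim, and shows that $\min\{p_k,\omega_k(\sigma)\}$ is $\sigma$-Lipschitz. The second claim follows from

$$W(t)=\Delta_t-\sum_{k\notin S}\min\{y_k(t),\omega_k(\sigma)\}.\qquad∎$$

The next theorem turns a bound on the best dual iterate into a bound on the last one. Monotonicity of the risk is not enough for this, since moving a little risk from a flat piece to a steep one can greatly increase $d_t$. The proof instead caps the risk of every subset of pieces simultaneously.

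**Theorem 5.2.** *Suppose that, for all $t$, (2.3) holds with $c\in(0,1]$ and $d_{t+1}\le Md_t$ with $M\ge1$. Put $K:=NM/(c\gamma)$. Then*

$$d_t\le mK^{N-1}d_{t_0}\qquad\text{for all }t\ge t_0 .$$

*Proof.* If $d_{t_0}=0$, the algorithm has stopped. Otherwise define decreasing levels $\sigma_j:=K^{N-j}d_{t_0}$ for $1\le j\le N+1$. For $S\subseteq[N]$, let

$$B(S):=\min_\pi\sum_{k\in S}\omega_k(\sigma_{\pi(k)}),$$

where $\pi$ ranges over bijections $S\to\{1,\dots,|S|\}$, and $B(\emptyset)=0$.

Write $j=|S|$. Extending an optimal bijection shows that

$$B(S')\le B(S)+\sum_{k\in S'\setminus S}\omega_k(\sigma_{j+1})\qquad\text{for all }S'\supseteq S.\tag{5.1}$$

If $S\neq\emptyset$, deleting the element that an optimal bijection sends to $j$ shows that

$$B(S\setminus\{k\})\le B(S)-\omega_k(\sigma_j)\qquad\text{for some }k\in S.\tag{5.2}$$

It will be shown by induction on $t\ge t_0$ that

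$$\sum_{k\in S}y_k(t)\le B(S)\qquad\text{for all }S.\tag{5.3}$$

At $t_0$ this follows from Lemma 5.1, because every slope is at most $\sigma_N$.

Suppose (5.3) holds at $t$ and fails at $t+1$. Among the sets maximizing $\sum_{k\in S}y_k(t+1)-B(S)$, choose $S$ of least size $j$. Then $j\ge1$. For $k\notin S$, maximality and (5.1) give

$$y_k(t+1)\le B(S\cup\{k\})-B(S)\le\omega_k(\sigma_{j+1}).\tag{5.4}$$

For the element $k$ in (5.2), minimality of the size gives

$$y_k(t+1)>B(S)-B(S\setminus\{k\})\ge\omega_k(\sigma_j).$$

Hence $d_{t+1}>\sigma_j$, and Theorem 4.2 yields $cr_t\ge c\gamma\sigma_j/M=N\sigma_{j+1}$.

Take $W$ from Lemma 5.1 with this $S$ and $\sigma=\sigma_{j+1}$. By (2.3) and the last inequality, $W(t+1)\le W(t)$. Let $S'$ consist of $S$ together with all $k$ having $y_k(t)>\omega_k(\sigma_{j+1})$. Using (5.4), the inductive hypothesis for $S'$, and (5.1),

$$\sum_{k\in S}y_k(t+1)=W(t+1)\le W(t)=\sum_{k\in S'}y_k(t)-\sum_{k\in S'\setminus S}\omega_k(\sigma_{j+1})\le B(S).$$

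This contradicts the choice of $S$, and proves (5.3).

Applied to singletons, (5.3) gives $s_k(t)\le\sigma_1$ for all $k$. At most one piece of each $h_i$ has nonzero slope, so $d_t\le m\sigma_1$. ∎

## 6 Convergence Rates

The upper bounds are stated first for arbitrary convex losses. For $\sigma>0$, define

$$\Omega(\sigma):=\sum_k\omega_k(\sigma),\qquad \tau(\sigma):=\sum_i\int_{\{h_i\le\Delta_0,\ |h_i'|>\sigma\}}\frac{d\xi}{|h_i'(\xi)|}.$$

Thus $\tau(\sigma)$ is the total time that separate gradient flows on the pieces, started at height $\Delta_0$, need to reach slope $\sigma$. The risk they then have left is $\Omega(\sigma)$.

**Theorem 6.1.** *Let $A$ be any instance and $\sigma>0$.*

1. *Under (2.1), $\Delta_T\le\Omega(\sigma)$ whenever $T>\tau(\sigma)/(a\gamma^2)$.*
2. *If the steps are regular and $L<\infty$, then $d_T\le2mK^{2m}\sigma$ whenever $T>2\tau(\sigma)/(a\gamma^2)$, where $K=2m(1+mLb)/(c\gamma)$.*

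*Proof.* Both parts use one counting argument. Suppose $a'>0$ and $W_0,\dots,W_T\ge0$ satisfy, for all $t<T$,

$$d_t>\sigma,\qquad W_t\le\Omega(d_t)-\Omega(\sigma),\qquad W_t-W_{t+1}\ge a'd_t^2.\tag{6.1}$$

The claim is that $a'T\le\tau(\sigma)$.

Restrict the measure $|p_k'(\xi)|\,d\xi$ to $\{p_k\le\Delta_0,\ |p_k'|>\sigma\}$, push it forward under $|p_k'|$, and sum over $k$. The result is a finite measure $\nu$ on $(\sigma,\infty)$ with

$$\nu((\sigma,s])=\Omega(s)-\Omega(\sigma),\qquad\int s^{-2}\,d\nu(s)=\tau(\sigma).$$

Its quantile function $Q(y):=\inf\{s:\nu((\sigma,s])\ge y\}$ satisfies $Q(y)\le d_t$ for $0<y\le W_t$. Therefore

$$a'T\le\sum_{t<T}\frac{W_t-W_{t+1}}{d_t^2}\le\int_{W_T}^{W_0}\frac{dy}{Q(y)^2}\le\tau(\sigma).$$

For the first part, suppose $\Delta_T>\Omega(\sigma)$. Lemma 5.1 gives $\Delta_t\le\Omega(d_t)$ for $t<T$, so $d_t>\sigma$. By (2.1) and Theorem 4.2, $W_t:=\Delta_t-\Omega(\sigma)$ satisfies (6.1) with $a'=a\gamma^2$. This contradicts the bound on $T$.

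For the second part, suppose $d_t>2N\sigma/(c\gamma)$ for all $t<T$. Then $N\sigma\alpha_t\le c\alpha_tr_t/2\le ar_t^2/2$. By Lemma 5.1 with $S=\emptyset$, the sequence $W_t:=\sum_k(y_k(t)-\omega_k(\sigma))_+$ satisfies (6.1) with $a'=a\gamma^2/2$, again a contradiction. So some $t_0<T$ has $d_{t_0}\le 2N\sigma/(c\gamma)\le2K\sigma$. Since

$$d_{t+1}\le d_t+mL\alpha_t\le(1+mLb)\,d_t,\tag{6.2}$$

Theorem 5.2 applies and finishes the proof. ∎

Now let $g\in\mathbb G_1$. Define the decreasing function

$$\kappa(\xi):=\int_\xi^0\frac{dz}{g'(z)},$$

and for $\theta\ge0$ let $u(\theta):=\kappa^{-1}(\theta)$. Then $u(0)=0$ and $u'=-g'(u)$. The function $|u|$ is concave and increases to infinity.

**Lemma 6.2.** *Let $g\in\mathbb G_1$, $m_0:=m-|H|$, $\theta\ge0$, and $\sigma:=g'(u(\theta))$. Then*

$$\Omega(\sigma)\le m_0\,g(u(\theta))+\frac{m\sigma^2}{\mu},\qquad \tau(\sigma)\le m_0\theta+\frac{2m}{\mu}\ln\frac{g'(0)}{\sigma}+O(1)=O(1+\theta).$$

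*Proof.* Apply Lemma 3.2. An example outside $H$ has $h_i=g$. It contributes at most $g(u(\theta))$ to $\Omega$ and at most $\theta+|\kappa(\xi_{\max})|$ to $\tau$.

Each piece of an example in $H$ contributes at most $\sigma^2/(2\mu)$ to $\Omega$. By the substitution $s=|h_i'(\xi)|$, it contributes at most $\mu^{-1}\ln(g'(0)/\sigma)+O(1)$ to $\tau$. Finally, $\ln(g'(0)/\sigma)=\int_0^\theta g''(u)\le L\theta$. ∎

### 6.1 Attainability and Weak Learnability

Under attainability $m_0=0$, and Theorem 6.1 with Lemma 6.2 recovers the known geometric rate.

Under weak learnability, a line search can exploit the flattening of the loss by taking steps longer than (2.2) allows. The geometric rate then extends to tails far outside $\mathbb G$.

**Proposition 6.3.** *Let $H=\emptyset$, and let $g\in\mathbb G_1$ equal $|\xi|^{-p}$ or $\exp(-|\xi|^q)$ near $-\infty$, where $p,q>0$. With Wolfe search, $\Delta_t$ decays geometrically.*

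*Proof.* Here $\bar f=0$, and $\Delta_t\to0$ by Theorem 6.1 and Lemma 6.2. Define $\xi,\xi'$ by $g(\xi)=\Delta_t$ and $g(\xi')=\Delta_t/m$. Some coordinate of $x_t$ is at least $\xi'$, so $r_t\ge\gamma g'(\xi')$.

For these tails, $g''$ is increasing near $-\infty$. So for large $t$, Appendix A applies to this step with $g''(\xi)$ in place of $L$, and

$$\Delta_t-\Delta_{t+1}\ge\frac{\gamma^2g'(\xi')^2}{6m\,g''(\xi)}.$$

Both tails satisfy $g'(\xi')=\Theta(g'(\xi))$ and $g'(\xi)^2=\Theta(g(\xi)g''(\xi))$. The right side is thus $\Theta(\Delta_t)$. ∎

### 6.2 General Setting

On a mixed binary instance, the curvature of the hard core rules out long steps, and the tail of the loss determines the rate.

**Theorem 6.4.** *Let $g\in\mathbb G_1$ and $|H|<m$, and suppose the steps are regular. Then there is $C\ge1$ such that, for all $t\ge1$,*

$$g(u(Ct))\ \le\ f(A\lambda_t)-\bar f\ \le\ C\,g(u(t/C)),\tag{6.3}$$

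$$g'(u(Ct))\ \le\ \|\nabla f(A\lambda_t)-\psi\|_1\ \le\ C\,g'(u(t/C)),\tag{6.4}$$

$$|u(t)|/C\ \le\ \|\lambda_t\|_1\ \le\ C\,|u(t)|.\tag{6.5}$$

*The upper bound in (6.3) requires only (2.1).*

By Proposition 2.3, the whole theorem holds for exact and Wolfe search on every mixed binary instance, and for the fixed rule on every instance with $|H|<m$. The upper bound in (6.3) holds for all three rules without any restriction on the columns.

The difficulty in the lower bounds is that a hard core far from its optimum produces steps much longer than the tail alone would. The proof charges such steps to the square root of the hard core's suboptimality.

*Proof.* The algorithm never stops, since $d_t\ge g'(x_{t,i})>0$ for $i\notin H$. Also $\lambda_t\ne0$ for $t\ge1$, since the risk strictly decreases. So finitely many values of $t$ can always be absorbed into $C$.

**Upper bounds in (6.3) and (6.4).** By Lemma 6.2, there is $C_0\ge1$ such that, for large $t$, Theorem 6.1 applies with $T=t$, $\theta=t/C_0$, and $\sigma=g'(u(\theta))$. It gives $d_t=O(\sigma)$ and

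$$\Delta_t\le m_0\,g(u(\theta))+(m/\mu)\,g'(u(\theta))^2.\tag{6.6}$$

For $\xi\le0$ one has $g'(\xi)^2=\int_{-\infty}^\xi2g'g''\le2Lg(\xi)$. So (6.6) is $O(g(u(\theta)))$.

**The bounds (6.5).** By (2.2), Theorem 4.2, and the dual upper bound,

$$\|\lambda_t\|_1\le b\sum_{s<t}d_s\le bd_0+bC\int_0^tg'(u(s/C))\,ds=bd_0+bC^2|u(t/C)|=O(|u(t)|).$$

Conversely, (3.1) gives $\sum_{i\notin H}g(x_{t,i})\le\Delta_t$. By (6.6) and convexity, some $i\notin H$ has

$$g(x_{t,i})\le g(u(\theta))+(m/\mu)\sigma^2\le g\big(u(\theta)+m\sigma/\mu\big).$$

By concavity of $|u|$, it follows that $\|\lambda_t\|_1\ge-x_{t,i}\ge|u(t)|/C_0-mg'(0)/\mu$.

**Lower bounds in (6.3) and (6.4).** Set

$$z_t:=\max_{i\notin H}x_{t,i},\qquad E_t:=\sum_{i\in H}h_i(x_{t,i}),\qquad \zeta_t:=z_t-R\sqrt{E_t},\qquad R:=\frac4{c\gamma\sqrt{2\mu}} .$$

Then $z_{t+1}\ge z_t-\alpha_t$, and Lemma 3.2 gives $\sqrt{2\mu E_t}\le d_t$. It will be shown that $\kappa(\zeta_t)$ eventually grows by at most a constant per iteration.

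First suppose $cr_t>2mg'(z_t)$. By convexity, the risk outside $H$ falls by at most $m\alpha_tg'(z_t)$. So (2.3) gives $E_t-E_{t+1}\ge c\alpha_tr_t/2>0$. Since $r_t\ge\gamma\sqrt{2\mu E_t}$,

$$\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{E_t-E_{t+1}}{2\sqrt{E_t}}\ge\frac{\alpha_t}R .$$

Thus $\zeta_{t+1}\ge\zeta_t$, and $\kappa(\zeta_{t+1})\le\kappa(\zeta_t)$.

Now suppose $cr_t\le2mg'(z_t)$. By (2.2), (6.2), and Theorem 4.2, both $\alpha_t$ and $d_{t+1}$ are $O(g'(z_t))$. Hence, for a constant $C_1$,

$$\zeta_{t+1}\ge z_t-\alpha_t-Rd_{t+1}/\sqrt{2\mu}\ge z_t-C_1g'(z_t).$$

As $g(z_t)\le\Delta_t\to0$, one has $z_t\to-\infty$. So for large $t$, $g''\le1/(2C_1)$ on $(-\infty,z_t]$. Then $g'\ge g'(z_t)/2$ on $[z_t-C_1g'(z_t),\,z_t]$, which gives

$$\kappa(\zeta_{t+1})\le\kappa(z_t)+2C_1\le\kappa(\zeta_t)+2C_1 .$$

Combining the two cases, $\kappa(z_t)\le\kappa(\zeta_t)\le Ct$ for all $t\ge1$ and a suitable $C$. This means $z_t\ge u(Ct)$. To finish, note that $\Delta_t\ge g(z_t)$ and $d_t\ge g'(z_t)$. ∎

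By Theorem 4.2, the bounds (6.4) also describe $r_t$, the weighted correlation of the best weak learner. Beyond regularity, the proof used only $\|v_t\|_1\le1$, so it covers approximate selection of weak learners whenever the steps remain regular.

**Corollary 6.5.** *Assume the hypotheses of Theorem 6.4.*

1. *If $g\in\mathbb G$, then $\Delta_t$, $d_t$, and $r_t$ are all $\Theta(1/t)$, and $\|\lambda_t\|_1=\Theta(\ln t)$.*
2. *$\Delta_t=O(1/t)$ if and only if $g\le\beta g'$ on $(-\infty,0]$ for some $\beta$.*
3. *There is no $\delta>0$ for which $\Delta_t=O(1/(t\ln^{2+\delta}t))$.*

*Proof.* The derivative of $1/g(u)$ is $(g'(u)/g(u))^2$. So $g\le\beta g'$ implies $g(u(t))=O(1/t)$, which is the "if" direction of part 2.

For $g\in\mathbb G$, integrating $g''\le\eta\beta g'$ also gives $g'\le\eta\beta g$. Then $g(u(t))$ and $g'(u(t))=|u'(t)|$ are both $\Theta(1/t)$, which proves part 1.

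For the "only if" direction, (6.3) gives $g(u(t))\le C'/t$ for all real $t>0$ and some $C'$. Fix $\xi=u(\theta)$. After time $\theta$, the function $g(u)$ falls at speed at most $g'(\xi)^2$. So at $t=\theta+g(\xi)/(2g'(\xi)^2)$,

$$g(\xi)/2\le g(u(t))\le2C'g'(\xi)^2/g(\xi).$$

This is the claimed inequality with $\beta=2\sqrt{C'}$.

For part 3, regularity and the Cauchy–Schwarz inequality give

$$\sum_{2^j\le t<2^{j+1}}\alpha_t\le b\sqrt{2^j\Delta_{2^j}/a}.$$

The stated rate would make $\sum_t\alpha_t$ finite, contradicting (6.5). ∎

Thus, of the two conditions defining $\mathbb G$, the inequality $g\le\beta g'$ is necessary and sufficient for the rate $O(1/t)$ within $\mathbb G_1$, and $g''\le\eta g$ is not needed.

**Example 6.6.** Inverting $\kappa$ gives the following orders of growth, where $p,q>0$.

| $g(\xi)$ near $-\infty$ | $\kappa(\xi)$ | $\Delta_t$ | $d_t$ | $\lVert\lambda_t\rVert_1$ |
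|---|---|---|---|---|
| $\exp(-\lvert\xi\rvert^q)$ | $\lvert\xi\rvert^{2-2q}\exp(\lvert\xi\rvert^q)$ | $(\ln t)^{2/q-2}/t$ | $(\ln t)^{1/q-1}/t$ | $(\ln t)^{1/q}$ |
| $\lvert\xi\rvert^{-p}$ | $\lvert\xi\rvert^{p+2}$ | $t^{-p/(p+2)}$ | $t^{-(p+1)/(p+2)}$ | $t^{1/(p+2)}$ |
| $1/\ln\lvert\xi\rvert$ | $\xi^2\ln^2\lvert\xi\rvert$ | $1/\ln t$ | $1/(\sqrt t\ln t)$ | $\sqrt t/\ln t$ |

The first row beats $1/t$ when $q>1$. Large $q$ shows that the exponent $2$ in part 3 of Corollary 6.5 cannot be lowered.

It remains to consider line searches on mixed instances where some column vanishes on the hard core. Telgarsky (2012) noted that such instances can be fast. One might expect each of them to have either a geometric rate or the rate $1/t$, but this is false.

**Theorem 6.7.** *For every $p>1$ there is a mixed instance with four columns on which boosting with the exponential loss and exact search, with ties broken toward the last column, has $\Delta_t=\Theta(t^{-p})$.*

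The proof is in Appendix B.

## Appendix A. Line Search

*Proof of Proposition 2.3.* Let $I:=\{\alpha\ge0:F(\alpha)\le F(0)\}$, a closed interval of positive length. On $I$, the derivative $F'$ is $mL$-Lipschitz, so

$$F(\alpha)\le F(0)-\alpha r_t+mL\alpha^2/2 .$$

At a finite right endpoint of $I$ one has $F=F(0)$, so $I\supseteq[0,2r_t/(mL)]$. The displayed bound then gives (2.1) with $a=b/2$ for the fixed rule, and with $a=1/(2mL)$ for exact search.

A Wolfe step lies in $I$ and raises $F'$ by at least $r_t/2$. Hence $\alpha_t\ge r_t/(2mL)$, and (2.1) holds with $a=1/(6mL)$.

Now let $g\in\mathbb G_1$ and suppose $a_0:=\min_j\max_{i\in H}|A_{ij}|>0$. Along $I$, (3.1) keeps each $h_i$ at most $\Delta_0$, so Lemma 3.2 gives $F''\ge\mu a_0^2$. Thus every $\alpha\in I$ satisfies

$$0\ge F(\alpha)-F(0)\ge-\alpha r_t+\mu a_0^2\alpha^2/2 .$$

So $I$ is compact, and (2.2) holds with $b=2/(\mu a_0^2)$. ∎

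## Appendix B. Proof of Theorem 6.7

Put $\chi:=\frac12-\frac1{4p}\in(\frac14,\frac12)$, and consider

$$[\,X\ \ Y\ \ U\ \ V\,]=\begin{bmatrix}1&-1&0&0\\-1&1&0&0\\0&1&-1&1/2\\0&-5/4&1/2&-1\\0&-(1+\chi)/2&-\chi&-\chi\end{bmatrix}.$$

Repeat the five rows $J^2,J^2,2J,J,1$ times respectively, where the integer $J$ is large in terms of $p$. Multiplying the matrix by $4/5$ puts its entries in $[-1,1]$ without changing the sequence $x_t$, so the unscaled matrix is analyzed.

The copies of the first two rows sum to zero, while $U+V$ vanishes on them and is negative elsewhere. So these copies form the hard core, and $\bar f=2J^2$. Let $\xi$ be the first coordinate of the current iterate, and let $w_3,w_4,w_5$ be the total losses on the last three row types. Then

$$\Delta=2J^2(\cosh\xi-1)+w_3+w_4+w_5.$$

For a column $Z$, write $e_Z:=-\langle\phi,Z\rangle$. The algorithm selects the largest $|e_Z|$, and exact search sets it to zero. Direct computation gives

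$$e_X=-2J^2\sinh\xi,\qquad e_U=w_3-\tfrac12w_4+\chi w_5,\qquad e_V=w_4-\tfrac12w_3+\chi w_5,$$

$$D:=e_X+e_Y=e_V+\tfrac12(w_5-e_U).\tag{B.1}$$

The run is divided into cycles. A cycle starts at a state satisfying

$$e_U=0,\qquad -P\le e_X\le0,\qquad\text{where }P:=w_4 .$$

At this state let $\rho:=w_5/P$ and $\delta:=\rho+P/J^2$, and suppose $\delta$ is small. Then $w_3=(\frac12+O(\delta))P$ and $e_V=(\frac34+O(\delta))P$. Within a cycle, all implied constants are absolute.

**Slow phase.** Initially $e_Y=D+|e_X|$ and $D>e_V>0$, so $Y$ is selected. After a $Y$ step, $e_Y=0$ and $e_X=D$. As long as $|e_U|<e_V$ and $D>0$, (B.1) shows that $X$ is selected next if $e_U<w_5$, and $V$ otherwise. An $X$ step leaves $w_3,w_4,w_5$ unchanged and yields $e_X=0$ and $e_Y=D>e_V$, so it is followed by $Y$.

While the total displacement along $Y$ is below a small absolute constant, the following hold:

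- $|e_U|<e_V$, $D=\Theta(P)$, and $w_5=\Theta(\rho P)$.
- Each $Y$ step has length $\Theta(P/J^2)$. Indeed, it starts with $e_Y=\Theta(P)$, and the second derivative along $Y$ is at least $2J^2$ everywhere and $O(J^2)$ in this range.
- The derivative of $e_U$ along $Y$ is $w_3+\frac58w_4-O(w_5)$, which lies in $[P,2P]$.

So $e_U$ reaches $w_5$ at displacement $\Theta(\rho)$, and the last step overshoots by $O(P/J^2)$. The total displacement is $O(\delta)$, which is within the required range. The phase lasts $\Theta(1+\rho J^2/P)$ iterations and ends with the selection of $V$.

**Fast phase.** Let $\ell:=\frac23\ln4$ and $Q:=e^{-\ell}P$. The $V$ step solves

$$w_4e^{-\alpha}-\tfrac12w_3e^{\alpha/2}+\chi w_5e^{-\chi\alpha}=0,$$

so its length is $\ell+O(\delta)$. Afterwards, up to errors $O(\delta P)$,

$$w_4=Q,\quad w_3=2Q,\quad e_V=0,\quad e_U=\tfrac32Q,\quad e_X=\tfrac34P,\quad e_Y=-\tfrac34(P+Q).$$

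Since $Q/P=e^{-\ell}<1$, the next direction is $-Y$, with step length $O(P/J^2)$. Up to the same errors, this leaves $e_Y=e_V=0$, $e_X=-\frac34Q$, and $e_U=\frac32Q$. So $U$ is selected, with step length $\ell+O(\delta)$.

Now $e_U=0$, and the new parameters are

$$P'=e^{-\ell/2+O(\delta)}P,\qquad\rho'=e^{-(4\chi-1)\ell/2+O(\delta)}\rho.\tag{B.2}$$

Moreover $e_X=-\frac34Q+O(\delta P)\in[-P',0]$, so a new cycle starts.

**Conclusion.** At $\lambda_0=0$, one has $e_X=0$, $e_V=\chi$, $e_U=\frac32J+\chi$, and $e_Y=-\frac34J+O(1)$. The first step is therefore along $U$, and it starts a cycle with $P=\Theta(J)$ and $\delta=O(1/J)$.

Since $4\chi-1=1-1/p>0$, for large $J$ the recursion (B.2) makes $\delta$ decrease geometrically. The cycles thus continue forever, and their errors are summable. With $\vartheta:=e^{-\ell/2}$, and constants now depending on $p$ and $J$, cycle $j$ has

$$P=\Theta(\vartheta^j),\qquad \rho=\Theta(\vartheta^{(1-1/p)j}),\qquad\text{length }\Theta(\vartheta^{-j/p}).$$

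So every iteration $t$ in cycle $j$ satisfies $t=\Theta(\vartheta^{-j/p})$. Throughout that cycle $|\xi|=O(P/J^2)$ and $w_3+w_4+w_5=\Theta(P)$. Hence $\Delta_t=\Theta(\vartheta^j)=\Theta(t^{-p})$. ∎
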